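# Adaptivity Gap for Influence Maximization with Linear Threshold Model on Multitrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study influence maximization with full-adoption feedback under the linear threshold model. Tao, Wang and Yang [TWY23] bounded the adaptivity gap by a constant on in-arborescences and out-arborescences by comparing this model with the independent cascade model. They conjectured that both the bound and the comparison extend to general graphs.

We consider *multitrees*, the acyclic graphs in which the ancestors of every vertex form an in-arborescence and its descendants form an out-arborescence. We prove that the worst-case adaptivity gap on $n$-vertex multitrees is $\Omega(\sqrt{\log n})$ and $O(\sqrt{\log n}\,\log\log n)$. The lower bound holds with in- and out-degrees at most two. On the same graphs, the independent cascade model needs $\Omega(\sqrt{\log n})$ times as many adaptive seeds to match the linear threshold model, whereas twice as many suffice on in-arborescences.

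## 1 Introduction

The *influence maximization problem* [DR01, KKT03] asks for $k$ seeds in a weighted directed graph that activate as many vertices as possible in expectation. Its two standard diffusion models are the *independent cascade* (IC) model and the *linear threshold* (LT) model. In the adaptive version with *full-adoption feedback* [GK11], each seed is chosen after the cascades of the earlier seeds have been observed. The *adaptivity gap* is the largest possible ratio between the adaptive and the non-adaptive optimum.

Feedback has a special effect in the LT model. When one in-neighbor fails to activate a vertex, the others become more likely to succeed. Tao, Wang and Yang [TWY23] showed that this effect is limited on in-arborescences. They observed that a single seed has the same cascade distribution in both models there, and went on to simulate $k$ adaptive LT seeds by $2k$ adaptive IC seeds. This bounds the LT adaptivity gap by $4e^2/(e^2-1)$. They conjectured a constant gap on all graphs (their Conjecture 1) and a similar simulation on all graphs (their Conjecture 3).

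Their observation about a single seed needs only that directed paths are unique. It therefore holds on every *multitree*, that is, every directed acyclic graph with at most one directed path between any two vertices. In a multitree each vertex sees an in-arborescence upstream and an out-arborescence downstream. This makes multitrees the natural first test of how far the results of [TWY23] extend.

### 1.1 Our Results

Both the constant bound and the simulation fail on multitrees. The *depth* of a graph is the largest number of edges on a directed path.

**Theorem 1.** *There is a constant $c>0$ such that, for infinitely many $n$, some $n$-vertex multitree $G$ and some budget $k$ satisfy*
$$\mathrm{OPT}^{LT}_A(G,k)\ge c\sqrt{\log n}\cdot \mathrm{OPT}^{LT}_N(G,k)$$
*and, for every $k'\ge1$,*
$$\mathrm{OPT}^{LT}_A(G,k)\ge c\sqrt{\log n}\cdot\frac{k}{k'}\cdot \mathrm{OPT}^{IC}_A(G,k').$$
*The graph $G$ has depth $O(\log n)$ and in- and out-degrees at most two.*

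This refutes Conjecture 1 of [TWY23]. Their Conjecture 3 is stated informally. Theorem 1 rules out every inequality of the form $\mathrm{OPT}^{LT}_A(G,k)\le a\,\mathrm{OPT}^{IC}_A(G,bk)$ with constants $a,b$.

Our second result shows that the exponent $1/2$ in the adaptivity gap is exact.

**Theorem 2.** *Let $G$ be a multitree with $n$ vertices and depth $d$, and let $D=\max\{2,\min\{d,\lceil 2\ln n\rceil\}\}$. For every budget $k$,*
$$\mathrm{OPT}^{LT}_A(G,k)\le O(\sqrt D\log D)\cdot\mathrm{OPT}^{LT}_N(G,k).$$

**Table 1.** Adaptivity gaps for the LT model with full-adoption feedback. New results are in bold.

| Graph family | Lower bound | Upper bound |
|---|---|---|
| Out-arborescences | $e/(e-1)$ [CP19] | $2$ [CP19, TWY23] |
| In-arborescences | $e/(e-1)$ [CP19] | $4$ [TWY23 with AH26] |
| Multitrees with at most $n$ vertices | $\boldsymbol{\Omega(\sqrt{\log n})}$ | $\boldsymbol{O(\sqrt{\log n}\,\log\log n)}$ |
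| Multitrees of depth at most $d$ | $\boldsymbol{\Omega(\sqrt d)}$ | $\boldsymbol{O(\sqrt d\,\log d)}$ |

### 1.2 Related Works

For the IC model, Chen and Peng [CP19] proved constant upper bounds on arborescences. They also proved a lower bound of $e/(e-1)$ on directed paths, where the two models coincide. D'Angelo, Poddar and Vinci [DPV23] improved the bound for in-arborescences. Recently, de Azevedo and Hennebelle [AH26] proved upper bounds of $2$ on bi-directed forests and $O(\log n/\log\log n)$ on general graphs, and a lower bound of $(3+\sqrt5)/2$. Inserting their forest bound into the argument of [TWY23] gives the entry $4$ in Table 1.

For the LT model, Fujii and Sakaue [FS19] bounded the gap by $2$ on one-directional bipartite graphs, which are the multitrees of depth one. The closest earlier lower bounds are due to Chen, Peng, Schoenebeck and Tao [CPST22]. They showed that the gap is unbounded for general triggering models, and for the LT model when only prescribed vertices may be seeded. They left the standard LT model open. In this paper every vertex may be seeded and every vertex has unit value.

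Three of our steps adapt known ideas. Lemma 4 is a version of Kolmogorov's survival estimate for critical branching processes (see [AN72]). Lemma 5 separates vertices by their probability of being reached from a fixed seed set, as [AH26] do for undirected IC instances. Lemma 9 uses the tree-graph expansion of Aizenman and Newman [AN84].

## 2 Preliminaries

### 2.1 Linear Threshold Model

An influence graph $G=(V,E,p)$ has positive edge weights with $\sum_u p_{uv}\le1$ for every $v$. We use the live-edge form of the LT model [KKT03]. Each vertex $v$ independently makes a *choice* of at most one incoming edge, choosing $(u,v)$ with probability $p_{uv}$. Chosen edges are *live* and the others are *blocked*. A seed set $S$ activates all vertices reachable from it along live edges, and $\sigma(S)$ is their expected number.

All paths are directed, and a single vertex counts as a path. A path $P$ is live with probability $p(P)=\prod_{e\in P}p_e$. In a multitree, $u\to v$ denotes the unique path from $u$ to $v$, if there is one.

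### 2.2 Independent Cascade Model

In the IC model each edge $e$ is live independently with probability $p_e$. On a multitree both models give
$$\sigma(\{u\})=\sum_{P\text{ starting at }u}p(P).$$
We write $\sigma_{\max}$ for the maximum of this quantity over $u$.

### 2.3 Non-adaptive and Adaptive Influence Maximization

Let $\mathrm{OPT}_N(G,k)=\max_{|S|\le k}\sigma(S)$. An adaptive policy selects at most $k$ seeds one at a time. After each selection it sees the status of every edge leaving an active vertex. The largest expected number of vertices that a policy can activate is $\mathrm{OPT}_A(G,k)$. Superscripts indicate the model.

We may assume that an optimal policy is deterministic and never seeds an active vertex. The policy in our lower bound looks only at the set of active vertices, so both theorems also hold for the feedback as formalized in [TWY23].

On a multitree,
$$\mathrm{OPT}^{LT}_N(G,k)\le k\sigma_{\max},\qquad \mathrm{OPT}^{IC}_A(G,k)\le k\sigma_{\max}.\tag{1}$$
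The first inequality is a union bound. The second follows from adaptive submodularity [GK11]: in the IC model, the conditional expected gain of a seed $u$ never exceeds $\sigma(\{u\})$.

### 2.4 Adaptivity Gap

The LT adaptivity gap of a graph family is the supremum of $\mathrm{OPT}^{LT}_A(G,k)/\mathrm{OPT}^{LT}_N(G,k)$ over all $G$ in the family and all $k\ge1$.

## 3 Adaptivity Gap for Multitrees: Lower Bound

We build a layered graph from butterfly networks, and the policy keeps the layers almost fully active. If only a $1/s$ fraction of a layer is inactive, then the failures of the active vertices reveal the live edges among the inactive ones for about $s$ layers. The policy can then seed just the few inactive vertices whose cascades may last that long.

Vertices in each layer are labeled by binary strings. Each new layer is obtained from the previous one by one of three operations.

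- **Copy($p$)** keeps the labels and adds edges $x\to x$ of weight $p$.
- **Split** appends a coordinate and adds edges $x\to x0$ and $x\to x1$ of weight $1$.
- **Mix($j$)** keeps the labels and adds edges of weight $1/2$ from $x$ to $x$ and to $x$ with coordinate $j$ flipped.

An *$s$-block* is Copy($1-1/s$) followed by $s$ mixes. For $h\ge1$, *phase $h$* consists of two splits followed by $2s_h$ consecutive $s_h$-blocks, where $s_h=2^h$.

Fix $H\ge1$, and put $M=\sum_{h=1}^H2s_h^2$ and $N=2^M$. The graph $G_H$ starts with the layer $\{0,1\}^M$, runs through phases $1,\dots,H$, and ends with $4^H$ applications of Copy($1$). Each of its $M$ mixes uses a different one of the first $M$ coordinates.

Every coordinate is created or changed by only one operation, so a path is determined by its endpoints. Thus $G_H$ is a multitree, and its in- and out-degrees are at most two. Phase $h$ has at most $4s_h^2$ layers, and its blocks have width $4^hN$. Hence $G_H$ has at most $7\cdot4^H$ layers and $n=2^{\Theta(4^H)}$ vertices.

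**Lemma 3.** *In $G_H$ we have $\sigma_{\max}\le28\cdot4^H$.*

*Proof.* Consider the expected number of vertices that one seed activates in a layer. Copy($p$), Split and Mix multiply it by $p$, $2$ and $1$ respectively. A whole phase multiplies it by $4(1-1/s_h)^{2s_h}\le4/e^2<1$. A final segment of a phase has factor at most $1$, and any segment of a phase has factor at most $4$. So every layer contributes at most $4$. ∎

The next lemma bounds the cost of carrying full activation through a block.

**Lemma 4.** *Consider an $s$-block of width $w$, with layer $A_0$ after the copy and layers $A_1,\dots,A_s$ after the mixes. Activate the whole layer preceding the block and place no seed in the block. Call $u\in A_0$ surviving if some path from $u$ to $A_s$ consists of inactive vertices. Then seeding all surviving vertices activates all of $A_s$, and their expected number is at most $40w/s^2$.*

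*Proof.* In a mix the incoming weights sum to one. So each $z\in A_s$ has a live path from some $u\in A_0$. If $z$ is inactive, the whole path is inactive and $u$ is surviving. This proves the first claim. It also shows that each vertex of the block is inactive with probability $\delta=1/s$.

Fix $u\in A_0$. We show that $u$ survives with probability at most $40/s^2$. This is immediate for $s<20$, so let $s\ge20$. Let $Z_i$ count the vertices of $A_i$ reached from $u$ by a path of inactive vertices. In particular, $Z_0$ is the indicator that $u$ is inactive.

Suppose that the mix from $A_i$ to $A_{i+1}$ uses coordinate $j$. This coordinate divides $A_0\cup\dots\cup A_i$ into two halves with no edges between them. The states of the two halves are therefore independent. Condition on the half containing $u$.

The $Z_i$ counted vertices have $2Z_i$ distinct out-neighbors, each with its second in-neighbor in the other half. Let $K$ count those whose second in-neighbor is inactive, so $K$ has conditional mean $2\delta Z_i$. These $K$ out-neighbors are inactive. The others are inactive independently with probability $1/2$.

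For $0\le\lambda\le1$,
$$0\le-\ln\frac{1+e^{-\lambda}}2=\frac\lambda2-\ln\cosh\frac\lambda2\le\frac\lambda2-\frac{\lambda^2}{10}.$$
Together with Jensen's inequality applied to $K$, this gives
$$\mathbf E\,e^{-\lambda Z_{i+1}}\ge \mathbf E\,e^{-\lambda K-(\lambda-\lambda^2/5)Z_i}\ge\mathbf E\,e^{-g(\lambda)Z_i},\qquad g(\lambda)=(1+2\delta)\lambda-\frac{\lambda^2}5 .$$
Put $\mu_r=5/(r+10)$ and $\lambda_r=10\delta+\mu_r\le1$. Then
$$g(\lambda_r)=\lambda_r-\lambda_r\mu_r/5\le\lambda_r-\mu_r^2/5\le\lambda_{r+1}.$$
Iterating $s$ times and using $\lambda_0\ge1/2$, we get
$$(1-e^{-1/2})\Pr[Z_s>0]\le\mathbf E[1-e^{-\lambda_0Z_s}]\le\mathbf E[1-e^{-\lambda_sZ_0}]\le\delta\lambda_s\le15/s^2.$$
Hence $\Pr[Z_s>0]\le40/s^2$. ∎

*Proof of Theorem 1.* The policy seeds the first layer of $G_H$. It then visits the blocks in order and seeds the surviving vertices of each. By Lemma 4 and induction, the layer preceding a block is fully active when that block is visited. The surviving vertices then depend only on the choices inside the block. So the expected number of seeds is at most
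$$N+\sum_{h=1}^H2s_h\cdot\frac{40\cdot4^hN}{s_h^2}\le160\cdot2^HN.$$
Set $k=320\cdot2^HN$, and stop the policy if the budget runs out. By Markov's inequality it finishes with probability at least $1/2$. In that case it activates the last $4^H$ layers, each of width $4^HN$. By Lemma 3,
$$\frac{\mathrm{OPT}^{LT}_A(G_H,k)}{k\sigma_{\max}}\ge\frac{16^HN/2}{320\cdot2^HN\cdot28\cdot4^H}=\frac{2^H}{17920}.$$
Since $2^H=\Theta(\sqrt{\log n})$, both claims follow from (1). ∎

Taking the largest $H$ allowed by a given size or depth gives the lower bounds in Table 1.

## 4 Adaptivity Gap for Multitrees: Upper Bound

Fix a multitree $G$, a budget $k$ and an optimal LT policy. Let $\alpha_z$ be the probability that the policy activates $z$. Write
$$\Phi=\sum_z\alpha_z=\mathrm{OPT}^{LT}_A(G,k),\qquad \mathrm{OPT}_N=\mathrm{OPT}^{LT}_N(G,k).$$
With $D$ as in Theorem 2, set
$$s=13\sqrt D\ge18,\qquad\eta=2\,\mathrm{OPT}_N/k.$$
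The *length* of a path is $\ell(P)=\sum_{e\in P}(1-p_e)$. Note that $\ell(P)\le d$ and $p(P)\le e^{-\ell(P)}$.

The proof has two main parts. First, a policy can rarely become confident that a path of length $s$ is live without activating its endpoint (Lemmas 7 and 8). Second, along all other paths it gains only $O(\eta s\log D)$ per seed, up to a small fraction of $\Phi$ (Lemma 9).

### 4.1 Removing Influential Vertices

**Lemma 5.** *There is a set $B\subseteq V$ with $\sigma(B)\le2\,\mathrm{OPT}_N$ such that every $v\notin B$ satisfies*
$$\beta(v):=\sum_{P\text{ starting at }v,\ P\cap B=\emptyset}p(P)\le\eta.$$

*Proof.* The first $k$ increments of the non-adaptive greedy algorithm sum to at most $\mathrm{OPT}_N$. So some set $S$ with $|S|<k$ satisfies $\sigma(S\cup\{v\})-\sigma(S)\le\eta/2$ for all $v$. Let $B\supseteq S$ consist of the vertices that $S$ activates with probability at least $1/2$.

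Follow the live edges backward from a vertex $z$, and suppose that we first meet $B$ at $v$. The choices of $v$ and its ancestors have not been examined. Hence $S$ activates $z$ with conditional probability at least $1/2$. This gives $\sigma(B)\le2\sigma(S)$.

Now let $P$ be a path from $v$ that avoids $B$. With probability at least $p(P)/2$, the path is live and $S$ does not activate $v$. In that event the endpoint of $P$ is activated by $S\cup\{v\}$ but not by $S$. Summing over $P$ gives $\beta(v)/2\le\eta/2$. ∎

We record a consequence. Let $P$ be a path that starts at $r$ and avoids $B$. For $v\in P$, let $b_P(v)$ be the sum of $p(Q)$ over the paths $Q$ that start at $v$, avoid $B$, and meet $P$ only in $v$. Always $b_P(v)\le\beta(v)$. If $(v,v')$ is an edge of $P$, then
$$b_P(v)=\beta(v)-p_{vv'}\beta(v')\le\beta(v)-\beta(v')+(1-p_{vv'})\eta.$$
So the sum of $b_P$ over a subpath of length at most $4s$ telescopes to at most $(1+4s)\eta$. Grouping the vertices of $P$ by $\lfloor\ell(r\to v)/(4s)\rfloor$ gives
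$$\sum_{v\in P}2^{-\ell(r\to v)/(4s)}\,b_P(v)\le10\eta s.\tag{2}$$

### 4.2 Revealing One Edge at a Time

We divide the run of the policy into steps. If some untested edge leaves an active vertex, the next step *tests* the first such edge in a fixed order, and activates its head if the edge is live. Otherwise the time is *quiet*, and the policy places its next seed or stops. Time $t$ means the moment after $t$ steps.

Let $a_v(t)$ be the total weight of the edges into $v$ that were found blocked by time $t$ while $v$ was inactive. Define
$$c_v(t)=\begin{cases}1/(1-a_v(t))&\text{if $v$ is inactive,}\\0&\text{if $v$ is active,}\end{cases}\qquad q_t(P)=\prod_{(y,v)\in P}p_{yv}\,c_v(t).$$

**Lemma 6.** *Fix $U\subseteq V$. Condition on the choices of the vertices in $U$ and on the first $t$ steps.*

1. *The choices outside $U$ are independent. An untested edge $(y,v)$ into an inactive vertex $v\notin U$ is live with probability $p_{yv}c_v(t)$.*
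2. *The next step affects at most one vertex $v$, which is determined by the first $t$ steps. If $v\notin U$, the conditional mean of $c_v(t+1)$ is at most $c_v(t)$.*

*In particular, given the choices in $U$, any product of the $c_v(t)$ over distinct vertices outside $U$ is a supermartingale.*

*Proof.* The event that a given history occurs is an intersection of conditions on the choices of individual vertices. For an inactive $v$, the condition excludes edges of total weight $a_v(t)$. This proves the first part.

Seeding $v$ sets $c_v$ to zero, and $c_v$ stays zero once $v$ is active. Testing an edge of weight $p$ into an inactive $v$ sets $c_v$ to zero with probability $pc_v$, and to $c_v/(1-pc_v)$ otherwise. This proves the second part. ∎

If $z$ is first activated in the cascade of the seed $u$, we call $u\to z$ the *route* of $z$. Suppose that the policy is about to seed $u$ at time $t$. By Lemma 6, a path $P$ from $u$ becomes a route with conditional probability $q_t(P)$. We assign each such path with $q_t(P)>0$ to the first of the following classes that applies.

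1. $P$ meets $B$.
2. $\ell(P)>D$.
3. $q_t(P)<2p(P)$.
4. $P$ has a subpath $Q$ with $\ell(Q)\ge3s$ and $q_t(Q)\ge1/2$.
5. All remaining paths.

The expected number of routes in class 1 is at most $\sigma(B)\le2\,\mathrm{OPT}_N$. Class 2 is empty unless $D\ge2\ln n$. In that case it contributes at most $n^2e^{-D}\le1\le\mathrm{OPT}_N$, since there are at most $n^2$ paths. Class 3 contributes at most $2\eta$ per seed. Therefore
$$\mathbf E[\text{number of routes in classes 1, 2, 3}]\le7\,\mathrm{OPT}_N.\tag{3}$$

### 4.3 Long Paths Are Rarely Predicted

Call a vertex $x$ *exposed* if, at some time $t$, some path $Q$ of inactive vertices ending at $x$ has $\ell(Q)\ge s$ and $q_t(Q)\ge1/2$. The following is our main technical lemma.

**Lemma 7.** *For every path $P$ starting at $x$,*
$$\Pr[x\text{ is exposed}\mid P\text{ is live}]\le\frac{24}s\Pr[x\text{ is eventually active}\mid P\text{ is live}].$$

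*Proof.* We condition throughout on $P$ being live. This concerns only the choices of proper descendants of $x$. We construct a supermartingale that starts at order $1/s$ and is at least a constant upon exposure. It ends below its initial value only if $x$ is activated.

*Construction.* Call $v$ *inner* if $v\to x$ exists and has length less than $s$. The *children* of an inner vertex $v$ are its in-neighbors $y$, with weights $p_y=p_{yv}$, and one auxiliary child of weight $1-\sum_yp_{yv}$ that is never active. Children that are not inner are *leaves*. Since $G$ is a multitree, this defines a tree rooted at $x$ in which no vertex occurs twice.

Put $\gamma_x=(s+3)/2$, and put $\gamma_y=\gamma_v-(1-p_y)/2$ for each child $y$ of $v$. All these numbers are at least $1$. At a non-auxiliary leaf they are at most $3/2$.

For a leaf $y$, let $m_y=1/\gamma_y$ if $y$ is inactive and $m_y=0$ otherwise. For an inner vertex $v$, let
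$$m_v=c_v\sum_yp_ym_y\Big(1-\frac1{2\gamma_v}\sum_{y'\ne y}p_{y'}\gamma_{y'}m_{y'}\Big),\tag{4}$$
where $y,y'$ range over the children of $v$. Every active vertex has $m_v=0$.

*Range and monotonicity.* By induction from the leaves, $0\le m_v\le1$ at all times. Indeed, each bracket in (4) lies in $[1/2,1]$, and the inactive children of an inactive $v$ have total weight at most $1/c_v$. Moreover, (4) is affine in each $m_y$, with slope
$$c_vp_y\Big(1-\frac1{2\gamma_v}\sum_{y'\ne y}p_{y'}(\gamma_y+\gamma_{y'})m_{y'}\Big).$$
This is nonnegative whenever the values of the children lie in $[0,1]$.

A step can change one $c_v$ at an inner vertex or decrease one $m_y$ at a leaf. The value $m_x$ is affine in that variable, with a nonnegative slope known before the step. By Lemma 6, $m_x$ is a supermartingale.

*Value at quiet times.* We claim that at a quiet time every inactive $v$ has $m_v\ge1/\gamma_v$, with equality at time $0$. This holds for leaves. If $v$ is inner, the set $I$ of its inactive children has total weight exactly $1/c_v$. By induction and monotonicity, replacing $m_y$ by $1/\gamma_y$ for $y\in I$ can only decrease (4). So
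$$m_v\ge c_v\sum_{y\in I}\frac{p_y}{\gamma_y}\Big(1-\frac{1-p_y}{2\gamma_v}\Big)=c_v\sum_{y\in I}\frac{p_y}{\gamma_v}=\frac1{\gamma_v}.$$
At time $0$ all children are inactive and equality holds.

*Value upon exposure.* Let $y$ be an inactive child of an inactive inner vertex $v$, and put $q=p_yc_v\le1$. The other inactive children have total weight at most $1/c_v-p_y\le1-q$. Keeping only the term of $y$ in (4) gives
$$m_v\ge qm_y\big(1-(1-q)/2\big)\ge q^2m_y.$$
A path $Q$ that exposes $x$ contains an inactive non-auxiliary leaf, whose value is at least $2/3$. Multiplying along $Q$ from that leaf gives $m_x\ge\frac23q_t(Q)^2\ge\frac16$.

*Conclusion.* Let $\varepsilon$ and $\alpha$ be the conditional probabilities that $x$ is exposed and that $x$ is eventually active. Stop at the first exposure of $x$, or else at the final time, which is quiet. Optional stopping gives
$$\frac1{\gamma_x}\ge\frac\varepsilon6+\frac{1-\varepsilon-\alpha}{\gamma_x}.$$
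Thus $\alpha\ge\varepsilon(s-9)/12\ge\varepsilon s/24$. ∎

**Lemma 8.** *The expected number of routes in class 4 is at most $\Phi/4$.*

*Proof.* Suppose that the route of $z$ is in class 4, with subpath $Q$. Every vertex $x$ of $Q$ at length at least $s$ from the start of $Q$ is exposed. The edges of $Q$ leaving these vertices have total length at least $3s-(s+1)\ge s$.

Let $P=(x,v,\dots,z)$ range over the paths to $z$ with at least one edge and length at most $D$. By Lemma 7,
$$\begin{aligned}s\Pr[\text{the route of $z$ is in class 4}]&\le\sum_P(1-p_{xv})\Pr[P\text{ live},\ x\text{ exposed}]\\&\le\frac{24}s\sum_P(1-p_{xv})\Pr[P\text{ live},\ x\text{ eventually active}]\\&\le\frac{24D}s\,\alpha_z.\end{aligned}$$
The last step holds because the live paths to $z$ are nested, and each event in the sum implies that $z$ is activated. Now sum over $z$ and use $24D/s^2\le1/4$. ∎

### 4.4 The Remaining Routes

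If the policy is about to place a seed at time $t$, let $Y_t$ be the sum of $q_t(P)$ over the paths in class 5. Otherwise let $Y_t=0$. The expected number of routes in class 5 is $\mathbf E\sum_tY_t$.

Let $Q$ be an initial segment of a path in class 5. Each edge has length less than $1$, so $Q$ contains $\lfloor\ell(Q)/(4s)\rfloor$ edge-disjoint subpaths of length at least $3s$. Each of them has $q_t<1/2$, and every edge of $Q$ contributes a factor at most $1$. Hence
$$q_t(Q)\le2\cdot2^{-\ell(Q)/(4s)}.\tag{5}$$

A union bound over all $n$ possible seeds would now lose a factor $\log n$. We avoid this by charging each tuple of paths to the one whose probability doubled first.

**Lemma 9.** *For every integer $J\ge1$,*
$$\mathbf E\sum_tY_t^{J+1}\le2(J+1)(D+1)^2(80J\eta s)^J\,\Phi.$$

*Proof.* Let $\theta(P)$ be the first time $t$ with $q_t(P)\ge2p(P)$. A path $P$ in class 5 at time $t$ has $\theta(P)\le t$. For such $P$, let $Y_t(P)$ be the sum of $q_t(P')$ over the paths $P'$ in class 5 at time $t$ with $\theta(P')\ge\theta(P)$. Every $(J+1)$-tuple of paths has a member minimizing $\theta$, so
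$$Y_t^{J+1}\le(J+1)\sum_{P\text{ in class 5}}q_t(P)\,Y_t(P)^J.$$
Define $X_z=Y_t(P)$ if the route $P$ of $z$ is in class 5 and $t$ is the time just before its seed is placed. Otherwise let $X_z=0$. Since $Y_t(P)$ is known at time $t$,
$$\mathbf E\sum_tY_t^{J+1}\le(J+1)\sum_{z\notin B}\mathbf E X_z^J.\tag{6}$$

Fix $z\notin B$. Let $W$ be the maximal live path ending at $z$ that avoids $B$ and has length at most $D$. Let $\tau$ be the first time at which $\sum_{v\in W}a_v(t)\ge1/2$, or $\infty$ if there is none. We prove that
$$\Pr[\tau<\infty]\le2(D+1)\alpha_z,\tag{7}$$
$$\mathbf E[X_z^J\mid W]\le(D+1)(80J\eta s)^J\Pr[\tau<\infty\mid W].\tag{8}$$
Together with (6), these imply the lemma.

*Proof of (7).* For a fixed $v$, the event $v\in W$ depends only on the choices of proper descendants of $v$. Condition on this event. By Lemma 6, a test of an edge of weight $p$ into the inactive vertex $v$ succeeds with probability at least $p$. The expected increase of $a_v$ is thus at most $p(1-p)$, which is at most $1-p$ times the probability of success.

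Summing over tests and vertices, the final value of $\sum_{v\in W}a_v$ has mean at most the expected total length of the tested live edges with head in $W$. These edges have total length at most $D+1$, and there are none unless $z$ is activated. Markov's inequality gives (7).

*Proof of (8).* Fix a value of $W$. This event depends only on the choices of the vertices on that path, so Lemma 6 applies with $U=W$. Let $T$ be the first time at which the policy is about to seed a vertex of $W$.

Suppose that $X_z>0$. Then the route $P=u\to z$ is a final segment of $W$, and $T$ is the time just before $u$ is seeded. At time $\theta(P)$ we have $\prod_{v\in W}(1-a_v)\le1/2$. Hence
$$1\le\tau\le\theta(P)\le T<\infty.$$
Let $r$ be the first vertex of $W$ with $\lfloor\ell(r\to z)\rfloor=\lfloor\ell(u\to z)\rfloor$. Then $\ell(r\to u)\le1$. Given $W$, there are at most $D+1$ possible vertices $r$.

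For each possible $r$, consider all tuples $(z_1,\dots,z_J)$ such that every path $r\to z_i$ exists and avoids $B$. Put $z_0=z$. Let $v_i$ be the last vertex of $r\to z_i$ that lies on one of $r\to z_0,\dots,r\to z_{i-1}$, and let $Q_i=v_i\to z_i$. The descendants of $r$ form a tree. So the non-initial vertices of $Q_1,\dots,Q_J$ are all distinct and lie outside $W$. By Lemma 6, $\prod_iq_t(Q_i)$ is a nonnegative supermartingale.

Expand $X_z^J$ as a sum of terms $\prod_iq_T(u\to z_i)$. In each term, $v_i$ lies on $u\to z_i$, because $u$ lies on both $r\to z_0$ and $r\to z_i$. By (5),
$$q_T(u\to z_i)\le4\cdot2^{-\ell(r\to v_i)/(4s)}\,q_T(Q_i).$$

We also have $q_\tau(Q_i)\le2p(Q_i)$. To see this, note that $\tau-1<\theta(P)\le\theta(u\to z_i)$. So at time $\tau-1$ the factors $c_v$ occurring in $q_{\tau-1}(u\to z_i)$ have product less than $2$. Each is at least $1$, since these vertices stay inactive until $T$. Therefore $q_{\tau-1}(Q_i)<2p(Q_i)$. Step $\tau$ affects a vertex of $W$, so it does not change this quantity.

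Let $\mathcal E$ be the event that $\tau\le T<\infty$ and $q_\tau(Q_i)\le2p(Q_i)$ for all $i$. We have shown that
$$X_z^J\le\sum_r\ \sum_{z_1,\dots,z_J}\mathbf 1_{\mathcal E}\prod_{i=1}^J4\cdot2^{-\ell(r\to v_i)/(4s)}\,q_T(Q_i).$$
Optional stopping between $\tau$ and $T$ gives
$$\mathbf E[X_z^J\mid W]\le\Pr[\tau<\infty\mid W]\sum_r\ \sum_{z_1,\dots,z_J}\ \prod_{i=1}^J8\cdot2^{-\ell(r\to v_i)/(4s)}\,p(Q_i).$$
Sum over $z_J,z_{J-1},\dots,z_1$ in this order. The path $Q_i$ starts on one of $i$ earlier paths and meets that path only in $v_i$. By (2), the sum over $z_i$ contributes a factor at most $80i\eta s$. This proves (8). ∎

*Proof of Theorem 2.* Let $J=\lceil\log_2(8(D+1)^2)\rceil$ and $\Gamma=320J\eta s$. At each of the at most $k$ seeding times we have $Y_t\le\Gamma+Y_t^{J+1}/\Gamma^J$. Since $(J+1)4^{-J}\le2^{-J}$, Lemma 9 gives
$$\mathbf E\sum_tY_t\le k\Gamma+2(D+1)^22^{-J}\Phi\le640Js\,\mathrm{OPT}_N+\Phi/4.$$
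Every activated vertex has exactly one route. Adding (3) and Lemma 8, we obtain
$$\Phi\le7\,\mathrm{OPT}_N+\Phi/4+640Js\,\mathrm{OPT}_N+\Phi/4.$$
Hence $\Phi\le(14+1280Js)\,\mathrm{OPT}_N=O(\sqrt D\log D)\,\mathrm{OPT}_N$. ∎

## 5 Discussions and Open Questions

Our bounds differ by a factor $\log\log n$. It arises only in Lemma 9, where a moment of order $\log D$ is needed to absorb the factor $(D+1)^2$. We have not been able to remove it, but we expect the lower bound to be sharp.

**Conjecture 1.** The LT adaptivity gap on multitrees with at most $n$ vertices is $\Theta(\sqrt{\log n})$.

The budget in Theorem 1 grows with $n$, and we do not know how the gap on multitrees depends on $k$. Theorem 1 also gives only a lower bound on the number of IC seeds needed to match $k$ adaptive LT seeds on a multitree, and we leave the exact order open. Finally, our results do not address Conjecture 2 of [TWY23], which concerns the adaptivity gap of the IC model.
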